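# Minimax Estimation of the Evolutionary Spectra of Semi-Stationary Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how accurately an evolutionary spectral density can be estimated in terms of Priestley's characteristic width $B$. For spectra with two bounded derivatives in frequency, the multitaper estimate with length $N\le B$, resolution $W$ and $K$ tapers has worst-case mean squared error of exact order $W^4+1/K+(N/B)^2$. This sharpens a bound of Xiang, Ding and Tarokh and gives the rate $B^{-4/7}$, which we show to be minimax at a fixed time. For the error averaged over time, the minimax rate is $B^{-12/19}$. A thresholded estimate attains it, and no quadratic estimate does. We also prove that the spectra of two representations of one process can differ by order $B^{-2/3}$, and by no more. The minimax rates are obtained for general orders of smoothness and any number of independent trials, without logarithmic factors.

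*Index Terms*—Evolutionary spectra, characteristic width, multitaper method, minimax estimation, thresholding.

## I. INTRODUCTION

Many signals have a frequency content that drifts slowly. Priestley's evolutionary spectra [1] describe them by letting the amplitude of each frequency depend on time. The speed of the drift is measured by one number, the characteristic width $B_X$. The framework needs no rescaling of time and puts no condition on how the phase of the amplitude depends on frequency. The price is that the spectrum is not determined by the law of the process.

Xiang, Ding and Tarokh [2] analyzed Thomson's multitaper method [3] in this framework. For normal processes and $K$ tapers $g_k$ of length $N$ and resolution $W$, their main result bounds the mean squared error (MSE) by

$$O\left(\Big(\frac{\log N}{K}\Big)^2+W^4+\frac1K+\frac{B_g^{(K)}}{B_X}\right),\qquad B_g^{(K)}=\max_k\sum_u|u||g_k(u)|. \tag{1}$$

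With the Cauchy–Schwarz bound $B_g^{(K)}=O(N^{3/2})$, the best choice of parameters gives the rate $B_X^{-8/23}$. No evaluation of $B_g^{(K)}$ can bring (1) below $B_X^{-4/9}$ (Remark 3).

In this work, we replace (1) by a two-sided bound, which gives the rate $B_X^{-4/7}$. We then compare the multitaper estimate with all other estimates. At a fixed time it is rate optimal. For recovering the course of the spectrum over time it is not, and neither is any other choice of tapers, weights or smoothing windows. The optimal rate for that problem is $B_X^{-12/19}$. Finally, we find the exact order of the non-uniqueness of the spectrum. This order limits what can be gained from repeated trials.

Several lines of work are related. For stationary processes, non-asymptotic multitaper bounds are given in [4], [5], and our Lemma 3 follows the argument of Abreu and Romero [4]. Mélard and Herteleer-de Schutter [6] bound the bias due to non-stationarity without using the characteristic width. Riedel [7] expands the MSE when the amplitude is smooth in both time and frequency. For locally stationary processes [8], estimation is studied in [9], [10], among others. The exponent in our fixed-time result is the usual one for anisotropic smoothness, as in Neumann and von Sachs [9]. Those models have a unique spectrum and a frequency regularity that is not available here. Approximate agreement of time-varying spectra is also known for underspread processes [11].

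The faster averaged rate comes from the fact that the characteristic width is the reciprocal of a weighted $L^1$ Fourier norm, of the kind used by Barron [12]. In regression, such a norm is worth half a derivative; see Ma and Yang [13] for rates up to logarithms. The inferiority of linear rules under $\ell^1$ constraints goes back to Donoho, Liu and MacGibbon [14], and thresholding in the ambiguity domain was proposed by Hindberg and Olhede [15]. We use these ideas, but we know of no earlier minimax rates for Priestley's class, nor of a sharp bound on its non-uniqueness.

Section II defines the model, and Section III states the results. Section IV develops a preliminary estimate. Section V treats the multitaper method, Section VI constructs the optimal estimates, and Section VII proves the lower bounds.

### A. Notation

We write $[a:b]$ for the integers from $a$ to $b$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,\beta,\mu$ below. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Functions of frequency are $2\pi$-periodic, and $L^2=L^2[-\pi,\pi]$.

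For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the norm $\|f\|_{C^\beta}$ is the largest of $\|f\|_\infty,\dots,\|f^{(\ell)}\|_\infty$ and the $(\beta-\ell)$-Hölder constant of $f^{(\ell)}$. We fix a smooth even function $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$.

## II. EVOLUTIONARY SPECTRA FRAMEWORK

### A. Semi-Stationary Processes

Consider a real process

$$X(s)=\int_{-\pi}^{\pi}a_s(\lambda)e^{is\lambda}\,dZ(\lambda),\qquad s\in\mathbb Z.$$

Here $Z$ has centered orthogonal increments with $\mathsf E|dZ(\lambda)|^2=d\lambda$, and $a_s$ is measurable with $a_s(-\lambda)=\overline{a_s(\lambda)}$. The evolutionary spectral density of the family $\{a_s\}$ is $f_s(\lambda)=|a_s(\lambda)|^2$.

*Definition 1:* Let $\alpha\ge1$, $\beta>0$, $\mu\ge105$, and let $B\ge1$ be an integer. The class $\mathcal P=\mathcal P(\alpha,\beta,B)$ consists of the representations that satisfy the following.

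(A1) For every $\lambda$, there is a finite complex measure $H_\lambda$ on $[-\pi,\pi]$ with

$$a_s(\lambda)=\int e^{isv}dH_\lambda(v),\qquad \int\max\{|Bv|,|Bv|^\alpha\}\,d|H_\lambda|(v)\le1 .$$

(A2) $\|f_s\|_{C^\beta}\le2$ for every $s$.

(A3) The variables $\varepsilon_j=(2\pi)^{-1/2}\int e^{ij\lambda}dZ(\lambda)$ are real and independent, with $\mathsf E\varepsilon_j^8\le\mu$.

A measure on $\mathbb R$ may be used in (A1), since reducing it modulo $2\pi$ does not increase the integral. Condition (A3) includes the normal case.

In [2], the amplitude is normalized as $a_s=A_s\sqrt{f_0}$ with $A_0=1$. A family of characteristic width $B_X$ then satisfies $\int|v|\,d|H_\lambda|\le\sqrt{f_0(\lambda)}/(2\pi B_X)$. The term $W^4$ in (1) rests on a bounded second derivative in frequency, as in [4], although [2] states only boundedness. Thus, after a change of scale, the setting of (1) is contained in $\mathcal P(1,2,B)$ for every $B\le B_X$.

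*Remark 1:* Priestley also requires $H_\lambda$ to have its maximum at the origin. Our upper bounds do not use this. Every family in our lower bounds generates a normal process, and its $H_\lambda$ has an atom at the origin that exceeds all other atoms in modulus. The results therefore remain true if either condition is added to Definition 1.

### B. Observations and Risks

We observe $R\ge1$ independent copies of $X$ on $\mathcal I=[-3B:T+3B]$, where $T\ge B$. Fix any frequency $w$. The goal is to estimate $f_t(w)$ for $t\in[0:T-1]$; the margins of $\mathcal I$ remove end effects. For an estimate $\hat f=(\hat f_t)$, let

$$\mathcal R_{\max}(\hat f)=\sup_{\mathcal P}\max_{0\le t<T}\mathsf E\big(\hat f_t-f_t(w)\big)^2,\qquad 
\mathcal R_{\rm av}(\hat f)=\sup_{\mathcal P}\frac1T\sum_{t=0}^{T-1}\mathsf E\big(\hat f_t-f_t(w)\big)^2 .$$

An estimate is *quadratic* if every $\hat f_t$ is a polynomial of degree at most two in the observations, with deterministic coefficients. Multitaper estimates with fixed weights and Priestley's double-window estimate are quadratic.

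## III. STATEMENTS OF THE MAIN RESULTS

Let $N=2L+1\le B$, $2\pi/N<W<\pi$ and $K=\lfloor NW/\pi\rfloor$. Let $v_0,\dots,v_{K-1}$ be the first $K$ Slepian sequences on $[-L:L]$, of unit norm (Section V-A). For $R=1$, the estimate of [2] and its spectral window are

$$\hat f_t^K=\frac1{2\pi K}\sum_{k<K}\Big|\sum_uv_k(u)X(t+u)e^{-iwu}\Big|^2,\qquad 
\rho_K(\lambda)=\frac1{2\pi K}\sum_{k<K}\Big|\sum_uv_k(u)e^{-i\lambda u}\Big|^2 .$$

*Theorem 1:* On $\mathcal P(1,2,B)$,

$$\Big|\sqrt{\mathsf E\hat f_t^K}-\sqrt{(\rho_K*f_t)(w)}\Big|\le\frac NB,$$

$$\big|\mathsf E\hat f_t^K-f_t(w)\big|\le C\Big(\frac{\log 2K}{K}+W^2+\frac NB\Big),\qquad \mathrm{Var}(\hat f_t^K)\le\frac CK .$$

The resulting MSE bound is sharp for all admissible $N$ and $W$.

*Theorem 2:* On $\mathcal P(1,2,B)$,

$$\mathcal R_{\max}(\hat f^K)\asymp\mathcal R_{\rm av}(\hat f^K)\asymp W^4+\frac1K+\Big(\frac NB\Big)^2 .$$

To compare with arbitrary estimates, define

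$$r(\gamma)=\Big(2+\frac1\gamma+\frac1\beta\Big)^{-1},\qquad \eta=B^{-\beta/(\beta+1)},\qquad \delta_\gamma=\max\{(RB)^{-r(\gamma)},\eta\}.$$

*Theorem 3:* On $\mathcal P(\alpha,\beta,B)$, uniformly in $B$, $R$, $T\ge B$ and $w$,

1. $\inf_{\hat f}\mathcal R_{\max}(\hat f)\asymp\delta_\alpha^2$;
2. $\inf_{\hat f}\mathcal R_{\rm av}(\hat f)\asymp\delta_{\alpha+1/2}^2$;
3. $\inf_{\hat f\text{ quadratic}}\mathcal R_{\rm av}(\hat f)\asymp\delta_\alpha^2$.

The term $\eta$ does not decrease with $R$. It measures the ambiguity in the definition of the spectrum.

*Theorem 4:* If two members of $\mathcal P(\alpha,\beta,B)$ have the same covariance function, their spectra differ by at most $C\eta$ at every time and frequency. Conversely, for every $t$ and $w$, normal white noise with the usual spectrum $f\equiv1$ has another representation in $\mathcal P$ with $|f_t(w)-1|\ge c\eta$.

*Corollary 1:* Let $(\alpha,\beta,R)=(1,2,1)$. The multitaper estimate with $N\asymp B^{5/7}$ and $W\asymp B^{-1/7}$ has $\mathcal R_{\max}\asymp B^{-4/7}$, which is minimax. The minimax averaged risk is of order $B^{-12/19}$, whereas every quadratic estimate has averaged risk at least $cB^{-4/7}$.

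*Remark 2:* The upper bounds hold for every family in $\mathcal P$, including the natural representation used in [2]. We do not claim that the families in the lower bounds are natural representations. However, suppose that $\eta/\delta_\gamma\to0$, as happens for $R=1$ and $B\to\infty$. By Theorem 4, the lower bounds then persist under any rule that selects one family in $\mathcal P$ for each process.

The proofs have three main ingredients. First, the pseudo $\delta$-function approximation of [1], [2] is made in operator norm (Lemma 1). Second, on a stretch of length comparable to $B$, the function $t\mapsto f_t(w)$ has Fourier coefficients in a weighted $\ell^1$ ball (Lemma 4), so thresholding applies. Third, an explicit unitary transformation changes the spectrum of white noise while preserving its law (Section VII-A).

## IV. AN APPROXIMATELY UNBIASED PRELIMINARY ESTIMATE

For any $L\ge0$, define two maps from sequences on $[-L:L]$ to $L^2$:

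$$(\mathcal A_tg)(\lambda)=\frac1{\sqrt{2\pi}}\sum_ug(u)a_{t+u}(\lambda)e^{iu\lambda},\qquad 
(\mathcal A_t^0g)(\lambda)=\frac{a_t(\lambda)}{\sqrt{2\pi}}\sum_ug(u)e^{iu\lambda}.$$

Orthogonality of the increments gives

$$\mathsf E\Big[\sum_ug(u)X(t+u)\,\overline{\sum_uh(u)X(t+u)}\Big]=2\pi\langle\mathcal A_tg,\mathcal A_th\rangle. \tag{2}$$

*Lemma 1:* On $\mathcal P$, we have $\|\mathcal A_t^0\|\le\sqrt2$ and $\|\mathcal A_t-\mathcal A_t^0\|\le2L/B$.

*Proof:* The first bound follows from Parseval's identity and (A2). By (A1), $|a_{s+1}(\lambda)-a_s(\lambda)|\le1/B$. Writing $a_{t+u}-a_t$ as a sum of increments gives

$$|(\mathcal A_t-\mathcal A_t^0)g(\lambda)|\le\frac1{B\sqrt{2\pi}}\sum_{j=1}^L\Big(\Big|\sum_{u\ge j}g(u)e^{iu\lambda}\Big|+\Big|\sum_{u\le-j}g(u)e^{iu\lambda}\Big|\Big).$$

Each of the $2L$ inner sums has $L^2$ norm at most $\sqrt{2\pi}\|g\|_2$. ∎

*Lemma 2:* Let $Y$ collect the $R$ copies of $X$ on $[t-3B:t+3B]$. For every real matrix $Q$,

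$$\big(\mathsf E|Y^\top QY-\mathsf EY^\top QY|^4\big)^{1/4}\le C\|Q\|_F .$$

*Proof:* Expanding $a_s(\lambda)e^{is\lambda}$ in a Fourier series gives $Y=M\varepsilon$, where $M$ is real and $\varepsilon$ collects the innovations of all copies. By (2) and Lemma 1, $\|M\|^2=\|\mathrm{Cov}(Y)\|\le C$.

Whittle's inequality [16] states that finitely many independent centered variables satisfy

$$\mathsf E|\varepsilon^\top A\varepsilon-\mathsf E\varepsilon^\top A\varepsilon|^4\le C\big(\sup_j\mathsf E\varepsilon_j^8\big)\|A\|_F^4 .$$

Apply it to truncations of $A=M^\top QM$, and use $\|A\|_F\le\|M\|^2\|Q\|_F$ and Fatou's lemma. ∎

For an integer $0\le m\le B/2$, put $d_s^{(m)}=\sum_{|u|\le m}X(s+u)e^{-iwu}$. The preliminary estimate $\tilde f_s$ is the average over the $R$ copies of

$$\frac{\mathrm{Re}\big(d_s^{(2m)}\overline{d_s^{(m)}}\big)}{2\pi(2m+1)} .$$

Its spectral window is the de la Vallée Poussin kernel

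$$\mathcal V_m(x)=\frac{D_{2m}(x)D_m(x)}{2\pi(2m+1)},\qquad D_m(x)=\sum_{|u|\le m}e^{iux}.$$

The coefficients $\int\mathcal V_m(x)e^{-ikx}dx$ lie in $[0,1]$, equal 1 for $|k|\le m$, and vanish for $|k|>3m$. The Cauchy–Schwarz inequality gives $\|\mathcal V_m\|_1\le\sqrt2$.

*Proposition 1:* On $\mathcal P$,

$$|\mathsf E\tilde f_s-f_s(w)|\le C\big((m+1)^{-\beta}+m/B\big). \tag{3}$$

For complex weights $x_s$ supported in $[t-2B:t+2B]$,

$$\Big(\mathsf E\Big|\sum_sx_s(\tilde f_s-\mathsf E\tilde f_s)\Big|^4\Big)^{1/4}\le C\sqrt{\frac{m+1}R}\,\|x\|_2. \tag{4}$$

*Proof:* Take $L=2m$, $g(u)=e^{-iwu}$ and $h(u)=\mathbf 1_{|u|\le m}e^{-iwu}/(2m+1)$. Then $\|g\|_2\|h\|_2\le\sqrt2$. By (2) and Lemma 1,

$$\mathsf E\tilde f_s=\mathrm{Re}\langle\mathcal A_sg,\mathcal A_sh\rangle=(\mathcal V_m*f_s)(w)+O(m/B).$$

By Jackson's theorem [17, Ch. III], $f_s$ is within $C(m+1)^{-\beta}$, uniformly, of a trigonometric polynomial of degree at most $m$. Convolution with $\mathcal V_m$ fixes that polynomial and has norm at most $\sqrt2$. This proves (3).

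For (4), we may assume that $x$ is real. For one copy, $\sum_sx_s\tilde f_s$ is the quadratic form with matrix

$$Q_{uu'}=\frac{\cos(w(u-u'))}{2\pi(2m+1)}\sum_sx_s\mathbf 1_{|u-s|\le2m}\mathbf 1_{|u'-s|\le m}.$$

Thus $|Q_{uu'}|\le\mathbf 1_{|u-u'|\le3m}\,\bar x_{u'}$, where $\bar x$ is a moving average of $|x|$. It follows that $\|Q\|_F^2\le(6m+1)\|x\|_2^2$. Averaging over $R$ copies divides the Frobenius norm by $\sqrt R$, and Lemma 2 applies. ∎

The mean of $\tilde f_s$ depends only on the covariance function. Hence (3) with $m=\lfloor B^{1/(\beta+1)}/2\rfloor$ proves the first part of Theorem 4.

## V. ESTIMATE BASED ON THE MULTITAPER METHOD

### A. The Slepian Sequences

Let $P$ be the matrix on $[-L:L]$ with entries

$$P_{uu'}=\frac{\sin W(u-u')}{\pi(u-u')},\qquad P_{uu}=\frac W\pi .$$

Its eigenvalues satisfy $1\ge\lambda_0\ge\dots\ge\lambda_{N-1}\ge0$, and the $v_k$ are corresponding real orthonormal eigenvectors. Put $\Pi=\sum_{k<K}v_kv_k^\top$. The next lemma is in substance known from [4], [5]. Appendix A proves it in the form we need.

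*Lemma 3:* $\|\Pi/K-P/\mathrm{tr}P\|_*\le C(\log2K)/K$.

### B. Bias, Variance and Mean Squared Error

*Proof of Theorem 1:* Put $h_k(u)=v_k(u)e^{-iwu}$. Then

$$\mathsf E\hat f_t^K=\frac1K\sum_{k<K}\|\mathcal A_th_k\|_2^2,\qquad(\rho_K*f_t)(w)=\frac1K\sum_{k<K}\|\mathcal A_t^0h_k\|_2^2 .$$

Lemma 1 and the triangle inequality give the first assertion. Since $\rho_K*f_t\le2$ and $N\le B$, the two quantities differ by $O(N/B)$.

Let $\Gamma_{uu'}=(2\pi)^{-1}\int f_t(w+x)e^{i(u-u')x}dx$. Then $\|\Gamma\|\le2$ and $(\rho_K*f_t)(w)=\mathrm{tr}(\Pi\Gamma)/K$. Also, $\mathrm{tr}(P\Gamma)/\mathrm{tr}P$ is the average over $[w-W,w+W]$ of the $N$th Fejér mean of $f_t$. The Fejér kernel is even and has second moment $O(1/N)$, so this mean is within $O(1/N)$ of $f_t$. Lemma 3 now gives

$$(\rho_K*f_t)(w)=\frac1{2W}\int_{-W}^Wf_t(w+x)\,dx+O\Big(\frac{\log2K}K\Big). \tag{5}$$

The first term is $f_t(w)+O(W^2)$, which proves the bias bound.

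Finally, $2\pi K\hat f_t^K$ is the quadratic form with matrix $Q_{uu'}=\Pi_{uu'}\cos(w(u-u'))$. Since $\|Q\|_F^2\le K$, Lemma 2 gives the variance bound. ∎

*Proof of Theorem 2:* The upper bounds follow from Theorem 1 and $(\log2K)/K\le CK^{-1/2}$. It remains to bound $\mathcal R=\mathcal R_{\rm av}(\hat f^K)$ from below. We use three normal processes.

First take $a_s\equiv1$. The matrix $Q$ above is the real part of a projection of rank $K$. It has trace $K$ and rank at most $2K$, so $\|Q\|_F^2\ge K/2$. Hence $\mathcal R\ge2\|Q\|_F^2/K^2\ge1/K$.

Next choose $j\in\{1,2\}$ with $|\cos jw|\ge1/2$, which is possible because $\cos2w=2\cos^2w-1$. Take the stationary process with $a_s(\lambda)=(1+\frac12\cos j\lambda)^{1/2}$. By (5),

$$\sqrt{\mathcal R}\ge\frac14\Big(1-\frac{\sin jW}{jW}\Big)-CK^{-1/2}\ge cW^2-CK^{-1/2}.$$

Last, take $a_s=1+\epsilon\cos\nu s$, with $\nu=2\pi/N$ and $\epsilon=N/(8\pi B)$. This family is in $\mathcal P(1,2,B)$. By Lemma 3,

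$$\mathsf E\hat f_t^K=\frac1K\sum_u\Pi_{uu}f_{t+u}=\frac1N\sum_uf_{t+u}+O(K^{-1/2})=1+\frac{\epsilon^2}2+O(K^{-1/2}).$$

On the other hand, $f_t=1+\epsilon^2/2+2\epsilon\cos\nu t+(\epsilon^2/2)\cos2\nu t$. As $T\ge N$, the mean of $\cos^2\nu t$ over $[0:T-1]$ is at least $1/4$. Therefore $\sqrt{\mathcal R}\ge\epsilon/2-CK^{-1/2}$.

The first example gives $K^{-1/2}\le\sqrt{\mathcal R}$. The other two then give $W^2+N/B\le C\sqrt{\mathcal R}$. ∎

*Remark 3:* For large $K$, Lemma 3 gives $K^{-1}\sum_uu^2\Pi_{uu}\ge cN^2$, and hence $B_g^{(K)}\ge cN$. Thus (1) is at least $c(W^4+1/K+N/B_X)\ge cB_X^{-4/9}$.

## VI. ESTIMATES THAT ATTAIN THE MINIMAX RATES

Fix $\gamma\in\{\alpha,\alpha+1/2\}$, and set

$$\delta=\delta_\gamma,\qquad J=\delta^{-1/\gamma},\qquad m=\lfloor\delta^{-1/\beta}/2\rfloor,\qquad n=4B,\qquad\sigma^2=\delta^2/J .$$

From $\eta\le\delta\le1$ we get $1\le J\le B$ and $m\le B\delta/2$. From $\delta\ge(RB)^{-r(\gamma)}$ we get $(m+1)/(Rn)\le\sigma^2$. In particular, (3) gives $|\mathsf E\tilde f_s-f_s(w)|\le C\delta$.

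For a center $t_0\in[0:T-1]$ and $s\in[-2B:2B-1]$, define

$$\bar f_s=\psi^2(s/n)f_{t_0+s}(w),\qquad y_s=\psi^2(s/n)\tilde f_{t_0+s}.$$

Only observations in $\mathcal I$ are used, and $\bar f_s=f_{t_0+s}(w)$ for $|s|\le B$. For $k\in[-2B:2B-1]$, let

$$\theta_k=\frac1n\sum_s\bar f_se^{-2\pi iks/n},\qquad\tilde\theta_k=\frac1n\sum_sy_se^{-2\pi iks/n}.$$

By Parseval's identity and Proposition 1,

$$\tilde\theta_k=\theta_k+e_k+\xi_k,\qquad\sum_k|e_k|^2\le C\delta^2,\qquad\mathsf E|\xi_k|^4\le C\sigma^4, \tag{6}$$

where $e_k$ is deterministic and $\xi_k$ is centered. The following lemma is proved in Appendix B.

*Lemma 4:* On $\mathcal P$, we have $\sum_k(1+|k|)^\alpha|\theta_k|\le C$.

### A. A Quadratic Estimate

Take $\gamma=\alpha$, $t_0=t$ and $j=\lfloor J/2\rfloor$. Define

$$\hat f_t=\sum_sx_sy_s,\qquad x_s=\frac{2\pi}n\mathcal V_j(2\pi s/n).$$

Since $3j<n/2$, the discrete Parseval identity and the Cauchy–Schwarz inequality give $\|x\|_1\le\sqrt2$ and $\|x\|_2^2\le(6j+1)/n$. Moreover, $\sum_sx_s\bar f_s=\sum_k\kappa_k\theta_k$, where $\kappa_k\in[0,1]$ and $\kappa_k=1$ for $|k|\le j$. As $f_t(w)=\sum_k\theta_k$, Lemma 4 yields

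$$|\mathsf E\hat f_t-f_t(w)|\le C\delta\|x\|_1+\sum_{|k|>j}|\theta_k|\le C(\delta+J^{-\alpha})\le C\delta .$$

By (4), the variance is at most $C\sigma^2J=C\delta^2$. This proves the upper bounds in parts 1 and 3 of Theorem 3.

### B. A Thresholded Estimate

Take $\gamma=\alpha+1/2$ and $\tau_k=\delta^2|k|^\alpha$. With $\mathrm{soft}(z,\tau)=z(1-\tau/|z|)_+$ and $\mathrm{soft}(0,\tau)=0$, define

$$\hat\theta_k=\mathrm{soft}(\tilde\theta_k,\tau_k),\qquad\hat f_{t_0+s}=\mathrm{Re}\sum_k\hat\theta_ke^{2\pi iks/n}\quad(0\le s<B).$$

We use the centers $t_0=0,B,2B,\dots$ below $T$. For $\alpha=1$, this is least squares penalized by $\sum_k|k||\theta_k|$, the discrete analogue of the integral that defines the characteristic width.

If $|\xi|\le\tau$, then $|\mathrm{soft}(\theta+\xi,\tau)-\theta|$ is at most $2\tau$ and at most $2|\theta|$. Hence it is at most $2\sqrt{\tau|\theta|}$. The map $\mathrm{soft}(\cdot,\tau)$ is 1-Lipschitz, and $\xi_k$ is at distance $(|\xi_k|-\tau_k)_+$ from the disc of radius $\tau_k$. Therefore

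$$|\hat\theta_k-\theta_k|^2\le12\tau_k|\theta_k|+3|e_k|^2+3(|\xi_k|-\tau_k)_+^2 .$$

By Lemma 4 and (6), the first two terms sum over $k$ to at most $C\delta^2$. For the third, note that $\tau_k=\sigma(|k|/J)^\alpha$. Thus

$$\mathsf E(|\xi_k|-\tau_k)_+^2\le\min\Big\{\mathsf E|\xi_k|^2,\frac{\mathsf E|\xi_k|^4}{\tau_k^2}\Big\}\le C\sigma^2\min\{1,(J/|k|)^{2\alpha}\}.$$

These terms sum to at most $C\sigma^2J=C\delta^2$. By Parseval's identity, the total expected squared error on one block is at most $Cn\delta^2$. There are at most $2T/B$ blocks, so $\mathcal R_{\rm av}\le C\delta^2$. This proves the upper bound in part 2 of Theorem 3.

## VII. LOWER BOUNDS

Throughout this section, the $\varepsilon_j$ are independent standard normal variables.

### A. Non-Uniqueness of the Spectrum

Let $m_0=\lfloor B^{1/(\beta+1)}\rfloor$, and choose $m\in\{m_0,2m_0\}$ with $|\cos mw|\ge1/2$. Put $\nu=1/B$ and $\vartheta=m\nu$. Then $0<\vartheta\le2$, $\vartheta\asymp\eta$ and $\vartheta m^\beta\le C$. On $L^2$, define

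$$(\Lambda g)(\lambda)=\sin(m\lambda+\vartheta/2)\,g(\lambda+\nu)-\sin(m\lambda-\vartheta/2)\,g(\lambda-\nu).$$

A change of variables shows that $\Lambda$ is skew-adjoint. It also preserves the symmetry $g(-\lambda)=\overline{g(\lambda)}$. For a small constant $\epsilon>0$, define $a_s$ by

$$a_s(\lambda)e^{is\lambda}=\big(e^{\epsilon\Lambda}\chi_s\big)(\lambda),\qquad\chi_s(\lambda)=e^{is\lambda}.$$

Since $e^{\epsilon\Lambda}$ is unitary, this family generates the same law as $a_s\equiv1$.

To compute its spectrum, write $a_s(\lambda)=F(m\lambda,\nu s)$, where

$$F=\sum_{p\ge0}\frac{\epsilon^p}{p!}\mathcal L^p1,$$

$$(\mathcal LU)(x,y)=\sin(x+\vartheta/2)e^{iy}U(x+\vartheta,y)-\sin(x-\vartheta/2)e^{-iy}U(x-\vartheta,y).$$

By induction, $\mathcal L^p1$ is a sum of $4^p$ terms. Each is a constant of modulus $2^{-p}$ times $e^{i(jx+ky+l\vartheta/2)}$, with integers $|j|,|k|\le p$ and $|l|\le p^2$. Hence $F$ is smooth jointly in $(\epsilon,\vartheta,x,y)$ and periodic in $x$ and $y$.

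The $p$th term contributes to $H_\lambda$ a measure of total variation at most $(2\epsilon)^p/p!$, supported in $|Bv|\le p$. The integral in (A1) is therefore at most $\sum_{p\ge1}p^\alpha(2\epsilon)^p/p!$. For small $\epsilon$, this is at most 1 and the atom at the origin dominates.

At $\epsilon=0$ we have $F=1$. At $\vartheta=0$ we have $F=\exp(2i\epsilon\sin x\sin y)$. In both cases $|F|=1$, so

$$|F|^2=1+\epsilon\vartheta\,G(\epsilon,\vartheta,x,y)$$

for a smooth function $G$. It follows that $\|f_s-1\|_{C^\beta}\le C\epsilon\vartheta m^\beta\le C\epsilon$. Thus (A2) holds for small $\epsilon$.

Since $\mathrm{Re}\,\mathcal L1=2\sin(\vartheta/2)\cos x\cos y$,

$$G=\frac{4\sin(\vartheta/2)}{\vartheta}\cos x\cos y+O(\epsilon),$$

uniformly for $0<\vartheta\le2$. The fraction is at least 1. For a sufficiently small constant $\epsilon$, we conclude that

$$|f_t(w)-1|\ge\epsilon\vartheta/8\ge c\eta\quad\text{whenever }|\cos(t/B)|\ge1/2. \tag{7}$$

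This includes $t=0$, and a shift in time completes the proof of Theorem 4.

The condition in (7) holds for at least a quarter of the times in $[0:T-1]$. The two families give identical data distributions, so every estimate satisfies

$$\mathcal R_{\max}\ge\mathcal R_{\rm av}\ge c\eta^2. \tag{8}$$

### B. Arbitrary Estimates

By (8), we may assume that $\delta=(RB)^{-r(\gamma)}\ge\eta$, where $\gamma\in\{\alpha,\alpha+1/2\}$. Put $W=\delta^{1/\beta}$ and

$$\phi(\lambda)=\sum_{l\in\mathbb Z}\sum_\pm\psi\Big(\frac{\lambda\pm w+2\pi l}W\Big).$$

This function is even and satisfies

$$0\le\phi\le2,\qquad\phi(w)\ge1,\qquad\int_{-\pi}^\pi\phi^2\le CW,\qquad\|\phi\|_{C^\beta}+\|\phi^2\|_{C^\beta}\le C/\delta. \tag{9}$$

*Step 1: The alternatives.* Let $J=\lceil\delta^{-1/\gamma}\rceil\le B$ and $n=C_0B$, where $C_0\ge8$ is a large even constant. Let $S=\{0\}$ if $\gamma=\alpha$, and $S=[0:J-1]$ if $\gamma=\alpha+1/2$. For $z\in\{0,1\}^S$ and a small constant $c_1$, define the 1-periodic function

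$$q_z(x)=c_1\delta\sum_{j\in S}z_j\sum_{l\in\mathbb Z}\psi\big(J(x+l)-j\big).$$

The bumps have disjoint supports. With $p=\lceil\alpha\rceil+1$, the Cauchy–Schwarz inequality shows that the Fourier coefficients of $q_z$ satisfy

$$\sum_k(1+|k|)^\alpha|\hat q_z(k)|\le CJ^{\alpha+1/2}\big(\|q_z\|_2+J^{-p}\|q_z^{(p)}\|_2\big)\le Cc_1\delta J^\alpha|S|^{1/2}\le Cc_1. \tag{10}$$

Let $[\lambda]$ be the multiple of $2\pi/n$ nearest to $\lambda\in[-\pi,\pi]$, with ties broken toward zero. Set

$$b_s(\lambda)=\big(1+q_z(s/n)\phi(\lambda)\big)e^{is([\lambda]-\lambda)}.$$

The last factor makes the process $n$-periodic, so the information in the record does not grow with $T$.

By (9), $|b_s|^2$ satisfies (A2) for small $c_1$. The measure that represents $s\mapsto b_s(\lambda)$ has its atoms at $2\pi k/n+[\lambda]-\lambda$. By (10), its total variation is at most 2, and its integral in (A1) is at most $C/C_0$.

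To meet the condition of Remark 1, we change the family outside the record:

$$a_s=\psi(s/T_1)\,b_s+1-\psi\big(s/(2T_1)\big),\qquad T_1\ge4(T+3B).$$

Then $a_s=b_s$ on $\mathcal I$. At each $s$, at most one of $\psi(s/T_1)$ and $1-\psi(s/(2T_1))$ is nonzero, so (A2) still holds.

The new measure is a unit atom at the origin plus an absolutely continuous part. That part is the old measure convolved with the Fourier transform of $\psi(\cdot/T_1)$, minus the transform of $\psi(\cdot/(2T_1))$. The weight in (A1) is subadditive up to a factor $2^\alpha$, so the new integral is at most $C(1/C_0+B/T_1)$. We fix $C_0$ and $T_1$ so large that this is at most 1. All the alternatives then belong to $\mathcal P$.

*Step 2: The divergence.* The observations are a function of one period of each copy of the process generated by $b$. On $\mathbb C^n$, put

$$\mathcal Ug=(2\pi)^{-1/2}\sum_{s=0}^{n-1}g(s)e^{is[\lambda]},\qquad\mathcal U_z=\mathcal U+\phi\,\mathcal U\,\mathrm{diag}\big(q_z(s/n)\big).$$

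Each value of $[\lambda]$ modulo $2\pi$ is taken on a set of measure $2\pi/n$, so $\mathcal U$ is an isometry into $L^2$. One period has covariance $2\pi\,\mathcal U_z^*\mathcal U_z$. For small $c_1$, we have $\|\mathcal U_z-\mathcal U\|\le1/4$, and the eigenvalues of $\mathcal U_z^*\mathcal U_z$ lie in $[1/2,2]$.

For centered normal laws whose covariances have eigenvalues in $[1/2,2]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of the covariances. If $z$ and $z'$ differ in one coordinate, then

$$\|\mathcal U_z-\mathcal U_{z'}\|_F^2=\sum_{s=0}^{n-1}\big(q_z(s/n)-q_{z'}(s/n)\big)^2\,\frac1{2\pi}\int\phi^2\le Cc_1^2\delta^2\frac nJW .$$

Since $RB\delta^2W/J\le1$, the divergence between the two data distributions is at most $CC_0c_1^2$. We decrease $c_1$ until this is at most $1/2$. By Pinsker's inequality, their total variation distance is then at most $1/2$.

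*Step 3: The risk.* We use the two-point and hypercube arguments of Le Cam and Assouad [18, Ch. 2]. Suppose that $Jt/n$ is within $1/4$ of an integer congruent to $j\in S$ modulo $J$. Changing $z_j$ then changes $f_t(w)$ by at least $2c_1\delta$. For the corresponding pair $z,z'$, the sum of the two mean squared errors is at least

$$\tfrac12(2c_1\delta)^2\big(1-\tfrac12\big)=c_1^2\delta^2 .$$

Averaged over all $z$, the MSE at time $t$ is therefore at least $c_1^2\delta^2/2$.

For $\gamma=\alpha$, take $t=0$ to obtain part 1 of Theorem 3. For $\gamma=\alpha+1/2$, the argument applies to every $t$ with $\mathrm{dist}(Jt/n,\mathbb Z)\le1/4$. Since $n/J\ge8$, these times form at least a fixed fraction of $[0:T-1]$. Summing over them proves part 2.

### C. Quadratic Estimates

By (8), we may again assume that $\delta=(RB)^{-r(\alpha)}\ge\eta$. Take $W=\delta^{1/\beta}$ and $\phi$ as above. Put

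$$N=B\delta^{1/\alpha}\ge1,\qquad J=\lceil T/(2N)\rceil,\qquad\nu_k=2\pi k/T\quad(0\le k<J).$$

Then $RNW=\delta^{-2}$ and $\nu_k\le\pi/N$. Since $k<T/2$, the sequences $\cos\nu_ks$ are orthogonal over any $T$ consecutive integers, with mean square at least $1/2$.

For $\epsilon=c_1\delta$ with $c_1$ small, the families

$$a_s^{k,\pm}(\lambda)=1\pm\epsilon\cos(\nu_ks)\phi(\lambda)$$

belong to $\mathcal P$. Indeed, (A2) follows from (9), and the integral in (A1) is at most $2\epsilon(\pi B/N)^\alpha=2\pi^\alpha c_1$.

Let $\hat f$ be quadratic, let $\mathcal R=\mathcal R_{\rm av}(\hat f)$, and let $Q_t$ be the symmetric matrix of the second-degree part of $\hat f_t$. Under $a_s\equiv1$, the variance of $\hat f_t$ is at least $8\pi^2\|Q_t\|_F^2$. Hence

$$\frac1T\sum_t\|Q_t\|_F^2\le\mathcal R. \tag{11}$$

On $\mathcal I$, let $M_k=\mathrm{diag}(\cos\nu_ks)$ and $\Phi_{ss'}=(2\pi)^{-1}\int\phi(\lambda)e^{i(s-s')\lambda}d\lambda$. Let $\Delta_k$ be block diagonal with $R$ blocks equal to $M_k\Phi+\Phi M_k$. The data covariances under $a^{k,+}$ and $a^{k,-}$ differ by $4\pi\epsilon\Delta_k$. The two means of $\hat f_t$ therefore differ by $4\pi\epsilon\,\mathrm{tr}(Q_t\Delta_k)$, while the two targets differ by $4\epsilon\phi(w)\cos\nu_kt$.

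Every row of $\Phi$ has squared norm at most $CW$, and $|\mathcal I|\le8T$. For real $x$, orthogonality gives

$$\Big\|\sum_kx_k\Delta_k\Big\|_F^2\le CRW\sum_{s\in\mathcal I}\Big(\sum_kx_k\cos\nu_ks\Big)^2\le CRWT\|x\|_2^2 .$$

By duality, $\sum_k\mathrm{tr}(Q_t\Delta_k)^2\le CRWT\|Q_t\|_F^2$.

Now take root mean squares over $k$ and $t$. The difference of the targets is at least $2\epsilon$, and each of the two biases is at most $\sqrt{\mathcal R}$. By (11) and $T/J\le2N$,

$$2\epsilon\le2\sqrt{\mathcal R}+C\epsilon\sqrt{RNW\mathcal R}\le C\sqrt{\mathcal R}.$$

Thus $\mathcal R\ge c\delta^2$, which completes the proof of Theorem 3. Corollary 1 follows from Theorems 2 and 3, since $r(1)=2/7$ and $r(3/2)=6/19$ when $\beta=2$.

## VIII. CONCLUDING REMARKS

The characteristic width and the smoothness in frequency determine the order of the best possible error in Priestley's framework. The multitaper method attains this order at a fixed time in the setting of [2], while the time-averaged problem requires a non-quadratic estimate. Repeated trials help only until the error reaches the ambiguity of the spectrum itself. For $(\alpha,\beta)=(1,2)$, both minimax risks stop decreasing at order $B^{-4/3}$.

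Our estimates use $\alpha$, $\beta$ and a lower bound $B$ on the width. We have not treated data-driven choices of these parameters, or exact constants.

## APPENDIX A
## PROOF OF LEMMA 3

Let $p_h=\sin(Wh)/(\pi h)$ and $p_0=W/\pi$. Parseval's identity gives $\sum_hp_h^2=W/\pi$, so

$$\mathrm{tr}(P-P^2)=\sum_{h\in\mathbb Z}\min\{|h|,N\}\,p_h^2\le C(1+\log NW)\le C\log2K .$$

Here we split the sum at $|h|=1/W$ and $|h|=N$, and use $|p_h|\le\min\{W,1/|h|\}$.

Put $x=\sum_{k<K}(1-\lambda_k)$ and $y=\sum_{k\ge K}\lambda_k$. Then $y-x=\mathrm{tr}P-K\in[0,1)$, and

$$\mathrm{tr}(P-P^2)\ge\lambda_{K-1}x+(1-\lambda_{K-1})y\ge x .$$

Thus $\|\Pi-P\|_*=x+y\le C\log2K$. Finally, $\|P/K-P/\mathrm{tr}P\|_*=(\mathrm{tr}P-K)/K\le1/K$. ∎

## APPENDIX B
## PROOF OF LEMMA 4

For a function $U$ on $[-1/2,1/2]$ with Fourier coefficients $\hat U(k)$, let

$$\|U\|_{(\alpha)}=\sum_k(1+|k|)^\alpha|\hat U(k)| .$$

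This norm is submultiplicative and invariant under conjugation. For real $\xi$, the function $U_\xi(x)=\psi(x)(e^{i\xi x}-1)$ satisfies

$$\|U_\xi\|_{(\alpha)}\le C\max\{|\xi|,|\xi|^\alpha\}. \tag{12}$$

If $|\xi|\le1$, this holds because the derivatives of $U_\xi$ up to order $\lceil\alpha\rceil+2$ are $O(|\xi|)$. If $|\xi|>1$, the $k$th coefficient of $\psi(x)e^{i\xi x}$ is $O((1+|2\pi k-\xi|)^{-\alpha-2})$. Then (12) follows from $1+|k|\le(1+|\xi|)(1+|2\pi k-\xi|)$.

Now put

$$U(x)=\psi(x)\int e^{i(t_0+nx)v}dH_w(v)=\psi(x)a_{t_0}(w)+\int e^{it_0v}U_{nv}(x)\,dH_w(v).$$

By (A1), (A2), (12) and $n=4B$, we have $\|U\|_{(\alpha)}\le C$. Hence $\||U|^2\|_{(\alpha)}\le C$.

Since $\bar f_s=|U(s/n)|^2$, the number $\theta_k$ is the sum over $l\in\mathbb Z$ of the Fourier coefficients of $|U|^2$ at $k+ln$. For $|k|\le n/2$, we have $|k|\le|k+ln|$. The lemma follows. ∎
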